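# The Price of a Hard Bit Budget in Multi-Armed Bandits with Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed multi-armed bandits, memoryless agents describe each reward to a learner with a few bits. Existing schemes find out where the rewards lie on the real line, so they need either a known range or occasional long messages. Yet a common shift of the rewards does not change the best arm. We determine what is lost when *every* message has $B$ bits and the location of the rewards is *arbitrary*. For $k$ arms, horizon $n$, $\sigma^2$-subgaussian rewards and gaps $\Delta_i\le D$, the best worst-case ratio of the regret to the unquantized bound $\sigma\sqrt{kn}+\sum_i\Delta_i$ is, up to universal constants,

$$\min\left\{\frac nk,\ 1+\frac{\log_+\big(m/(kB)\big)}{\min\{B,\log (kB)\}}\right\},\qquad m=\log\Big(2+\frac{D}{\sigma\sqrt n}\Big).$$

Thus one bit per reward suffices for gaps up to $2^{O(k)}\sigma\sqrt n$, however large the means are. Beyond that, the loss is doubly logarithmic and unavoidable. Our scheme, HashBan, compares the arms without locating them, and one version needs no bound on the gaps either.

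## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $k$ arms and collects a random reward. Its regret is the expected loss against always pulling the best arm. For $\sigma^2$-subgaussian rewards observed at full precision, the MOSS algorithm has regret at most $39\sigma\sqrt{kn}+\sum_i\Delta_i$ after $n$ rounds, where $\Delta_i$ is the gap of arm $i$ ([1], [2, Thm. 9.1]). This bound holds for all real means and depends on them only through their differences.

Hanna, Yang and Fragouli [3] studied the setting where memoryless agents observe the rewards and must quantize them. Their scheme, QuBan, preserves unquantized regret bounds within a factor of $1.5$. On average it sends at most

$$3.4+\frac Cn\sum_i\log(1+|\mu_i|/\sigma)+\frac C{\sqrt n}$$

bits per reward, where $\mu_i$ is the mean of arm $i$. The middle term pays for telling the learner where the means are, and single messages can be arbitrarily long. They also show that unbounded lengths are necessary if the quantization error has to be subgaussian.

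A learner, however, only has to order the means. This leads to our question: *can it keep the unquantized regret bound with messages of fixed length, without ever learning where the rewards are?* The question arises whenever packets have a fixed size and the measurements share an unknown baseline. In that case $nB$ bits cannot locate even one mean.

Our main contribution is an answer that is tight up to universal constants in all parameters. We identify the optimal ratio to the unquantized bound, displayed in the abstract. It depends on $m$, the number of binary scales between $\sigma\sqrt n$ and the largest possible gap. The message length needed for a constant ratio has three regimes:

- one bit when $m=O(k)$;
- $\Theta(\log m)$ bits when $m=k^\gamma$ for a fixed $\gamma>1$;
- $m^{\Theta(1)}$ bits when $k$ is fixed and $m$ grows.

The upper bound comes from a new scheme, HashBan. Agents send hashes of the grid cell that contains their reward. From these the learner finds a grid on which all means share one cell, although it never identifies that cell. It then plays inside the cell. For the lower bound, we show that a scheme with small regret must quickly decide which of two numbers is larger. A potential function limits the number of scales on which it can do so.

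**Related Work.** To our knowledge, fixed-length messages and unrestricted means have not been treated together for bandits.

*Quantized bandits.* For rewards in $[0,1]$, one bit suffices if the regret may scale with the range instead of $\sigma$ [3], [4]. Mayekar, Scarlett and Tan [5] consider a Gaussian channel and rewards with second moment at most $\lambda^2$. At constant signal-to-noise ratio, they obtain an additive regret term $O(k\lambda\log\lambda)$ and a worst-case lower bound $\Omega(k\lambda)$. Lau et al. [6] study linear bandits with one bit per batch. For one-bit best-arm identification, Luong et al. [7] first localize every mean in a known interval $[-\lambda,\lambda]$, at a cost of order $\log(\lambda/\sigma)$ pulls per arm. Our bounds contain no range parameter.

*One-bit mean estimation.* Lau and Scarlett [8] show that $\Omega(\log(\lambda/\sigma))$ samples are needed to estimate a mean in $[-\lambda,\lambda]$. Our results show that regret minimization avoids this cost. Our Lemma 1 follows their pattern of localizing and then refining, with randomized thresholds of the kind used in [7]. Modulo quantization, whose error depends on distances between inputs and not on their size, appears in distributed averaging [9].

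*Comparing two numbers.* Two parties can compare $m$-bit integers with $O(\log m)$ bits by hashing and noisy search [10], [11], and our scale search builds on this idea. The matching lower bound is in [12], [13]. Bounded numbers of rounds are treated in [14], and unequal communication in [15]. Our lower bound must handle short messages and unequal communication together, so we prove it directly. It uses the stopping-time decomposition from sparse domination in harmonic analysis [16], [17].

**Paper Organization.** Section II sets up the model, and Section III treats a known range. Section IV describes HashBan, and Section V states the main results. The proofs are in the appendices.

## II. Model and Notation

**MAB Framework.** There are $k\ge2$ arms and $n\ge k$ rounds. Each pull of arm $i$ yields an independent reward from a fixed distribution with mean $\mu_i\in\mathbb R$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and put $\Delta_{\max}=\max_i\Delta_i$ and $\Delta_\Sigma=\sum_i\Delta_i$. If $A_t$ is the arm pulled in round $t$, the regret and the unquantized benchmark are

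$$R_n=\mathbb E\sum_{t=1}^n\Delta_{A_t},\qquad R_n^U=\sigma\sqrt{kn}+\Delta_\Sigma .$$

**System Setup.** As in [3], agents have no memory and the downlink is free. Fix an integer $B\ge1$. In each round of a *$B$-bit scheme*, the learner chooses an arm and a measurable encoder $\mathcal E_t:\mathbb R\to\{0,1\}^B$. Both may depend on past messages and on a random seed. An agent observes the reward $r_t$ and returns $\mathcal E_t(r_t)$. The learner knows $n,k,B$ and $\sigma$.

**Performance Metric.** For $\sigma\le D<\infty$, define

$$\rho^*(n,k,B,D)=\inf_{B\text{-bit schemes}}\ \sup_{\Delta_{\max}\le D}\ \frac{R_n}{R_n^U}.$$

The supremum is over instances with $\sigma^2$-subgaussian rewards. The scheme may depend on $D$, and the means themselves are unrestricted.

*Notation.* Logarithms are in base 2, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. The letter $C$ denotes a universal constant that may change between lines. The noise $\eta$ of a reward is the reward minus its mean. We put

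$$m(x)=\log\Big(2+\frac x{\sigma\sqrt n}\Big),\qquad K=\min\{2^B,kB\},\qquad L(y)=\frac{\log_+(y/(kB))}{\log K}.$$

The function $L$ is nondecreasing. Since $K\ge2$,

$$L(2y)\le L(y)+1,\qquad kB\,K^{L(y)}\ge y. \tag{1}$$

## III. A Case Where the Range Is Known

Suppose that the rewards lie in a known interval of length $W$. Localizing each arm separately costs about $\Delta_i\log(W/\Delta_i)$ regret for arm $i$. The arms can instead share this work.

**Proposition 1.** *There is a $B$-bit scheme $\Lambda(W,\sigma)$ such that, whenever all rewards lie in $[0,W]$ and satisfy $\mathbb E|\eta|^8\le\sigma^8$,*

$$R_n\le C\big(\sigma\sqrt{kn}+\Delta_\Sigma+2^{-kB}W\big).$$

The proof is in App. A. A uniformly random arm has expected gap $\Delta_\Sigma/k$, so we can afford to pull it $2k$ times. This yields $2kB$ binary digits of a reference point, around which the other arms are then measured.

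To see why a new idea is needed for unrestricted means, suppose that every encoder is piecewise constant with finitely many pieces. Consider the run in which each reply is the value of the encoder near $+\infty$. Some arm is pulled at least $n/k$ times in expectation in this run. Give it the constant reward $z$, and give all other arms the reward $z+D$, where $D\ge\sigma\sqrt{kn}$. For each seed, this instance reproduces the run once $z$ is large enough. Hence $\liminf_{z\to\infty}R_n/R_n^U\ge n/(2k)$. Pulling arms uniformly at random already achieves the ratio $n/k$.

We draw two conclusions:

- It is enough to find the scale of the gaps within a factor of about $2^{kB}$.
- Finitely many thresholds cannot do this. The encoders must distinguish nearby points everywhere on the line.

## IV. HashBan: Comparing Arms Without Locating Them

### A. Sweeps and Hashes

A *sweep* pulls each arm once, in a fixed order, and costs regret $\Delta_\Sigma$. A *hash* is a random function $h:\mathbb Z\to\{0,1\}$ with independent uniform values, drawn from the seed.

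Let $q:\mathbb R\to\mathbb Z$ give the index of a grid cell, and let $h$ be a binary function on $\mathbb Z$. To *publish* $h(q)$, one agent sends $h(q(r))$ for its own reward $r$. One sweep can publish $kB$ functions. A later reward $r'$ *agrees* if $h(q(r'))$ equals the published bit. We use two facts:

- If all rewards lie in one cell, they all agree.
- If $h$ separates the cells of two rewards, one of them disagrees, whichever agent published the bit.

### B. Finding the Scale

Let $w_0=1000k\sigma\sqrt n$ and $w_t=2^{kBt}w_0$. Algorithm 1 looks for the first level $t$ at which all means share a cell of width $w_t$. Each step is a $K$-way comparison. The inequality $K\le kB$ lets two sweeps publish the hashes, and $K\le2^B$ lets one message report the outcome.

> **Algorithm 1: SCALE($T$)**
>
> Let $M=K^T-1$, draw $U$ uniformly from $[0,w_M)$, and put $q_t(r)=\lfloor(r+U)/w_t\rfloor$. Set $a=u=0$. Repeat $800T$ times:
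>
> 1. Take the levels $t_j=a+jK^u-1$ for $j=1,\dots,K-1$, discarding those with $t_j\ge M$.
> 2. In two sweeps, publish two fresh hashes of each $q_{t_j}$.
> 3. In a third sweep, each agent sends the largest $j$ for which its reward disagrees with one of these hashes of $q_{t_j}$, or $0$ if there is none. Let $j^*$ be the largest reply.
> 4. Set $a\leftarrow a+j^*K^u$. If $j^*=K-1$, set $u\leftarrow u+1$. Otherwise set $u\leftarrow(u-1)_+$.
>
> Return $w_a$.

### C. Playing Inside a Cell

Algorithm 1 fails with constant probability, and an undetected failure could cost regret $n\Delta_{\max}$. We cannot always afford enough sweeps to rule it out. HashBan therefore checks twice. A short fingerprint justifies playing for a few rounds. During those rounds a longer fingerprint is collected from the arms that $\Lambda$ chooses, which at most doubles the regret of $\Lambda$.

> **Algorithm 2: HashBan($D$)**, for $\sigma\le D\le\infty$
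>
> Let $b=\lceil\min\{m(D),\log n\}\rceil$ and $T_s=2^s(1+\lceil L(b)\rceil)$. Make attempts $s=0,1,\dots$ until round $n$:
>
> 1. Run SCALE($T_s$) twice, independently. Let $W$ be $100$ times the smaller output.
> 2. Draw a fresh $U$ uniformly from $[0,W)$. Define the cell $q(r)=\lfloor(r+U)/W\rfloor$ and the position $\varphi(r)=r+U-Wq(r)$.
> 3. In $T_s$ sweeps, publish $kBT_s$ fresh hashes of $q$. Run CHECK.
> 4. Run $\Lambda(W,600\sigma)$ on the rewards $\varphi(r)$ for $b$ pulls. After each, pull the same arm again to publish one function of $q$. These functions are the $b$ binary digits of $q\bmod 2^b$ if $m(D)\le\log n$, and fresh hashes otherwise. Run CHECK.
> 5. Resume $\Lambda$ until round $n$.
>
> CHECK is one sweep. Each agent reports whether $\varphi(r)\in[0.02W,0.98W]$ and $r$ agrees with every function of $q$ published in this attempt. Any negative reply starts the next attempt.

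## V. Main Results

We state the upper bound first and then show that it cannot be improved.

**Assumption 1.** All rewards satisfy $\mathbb E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for every $\lambda\in\mathbb R$.

**Theorem 1.** *Under Assumption 1, the following hold for all $B\ge1$ and $n\ge k\ge2$.*

1. *If $\Delta_{\max}\le D<\infty$, then HashBan($D$) satisfies*
$$R_n\le C\Big(\sigma\sqrt{kn}+\big[1+L(m(D))\big]\Delta_\Sigma\Big).$$
2. *On every instance, HashBan($\infty$) satisfies*
$$R_n\le C\Big(\sigma\sqrt{kn}+\big[1+L\big(\log(2+\Delta_{\max}/\sigma)\big)\big]\Delta_\Sigma\Big).$$

The proof is in App. B.

**Remark 1.** With one bit per reward and no prior knowledge of the means, part 2 gives

$$R_n\le C\sigma\sqrt{kn}+C\Big(1+\log_+\frac{\log(2+\Delta_{\max}/\sigma)}k\Big)\sum_i\Delta_i .$$

This is consistent with the impossibility of bounded messages in [3], because HashBan never reconstructs a reward. QuBan keeps two advantages: it works on top of any MAB algorithm, and its constants are small. We have not optimized ours.

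### A. Lower Bound

**Theorem 2.** *There is a universal $c_0>0$ with the following property. For every $D\ge\sigma$ and every $B$-bit scheme, some instance with Gaussian rewards of variance $\sigma^2$ and $\Delta_{\max}\le D$ has*

$$R_n\ge c_0\min\{n/k,\ 1+L(m(D))\}\,R_n^U .$$

In the hard instances, arm 1 has mean $x$ and all other arms have mean $y$. A scheme with ratio $\rho$ must decide whether $x>y$ using $O(\rho)$ messages about $x$ and $O(k\rho)$ messages about $y$. The two terms in $\log K=\min\{B,\log(kB)\}$ come from two bounds on the same potential. The proof is in App. C.

Combining Theorems 1 and 2 with the ratio $n/k$ of uniformly random play gives the characterization.

**Corollary 1.** *Uniformly over $n\ge k\ge2$, $B\ge1$ and $D\ge\sigma$,*

$$\rho^*(n,k,B,D)=\Theta\big(\min\{n/k,\ 1+L(m(D))\}\big).$$

### B. Application to the Number of Bits per Reward

**Corollary 2.** *Write $m=m(D)$, and consider a sequence of problems with $n/k\to\infty$.*

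1. *With $B=1$, the ratio $\rho^*$ is bounded if and only if $m=O(k)$.*
2. *If $k\to\infty$ and $m=k^\gamma$ for a fixed $\gamma>1$, it is bounded if and only if $B=\Omega(\log m)$.*
3. *If $k$ is fixed and $m\to\infty$, it is bounded if and only if $B\ge m^{\Omega(1)}$.*

Indeed, for $t\ge0$, the condition $L(m)\le t$ is equivalent to the pair of inequalities $m\le kB\,2^{tB}$ and $m\le(kB)^{t+1}$. Each part follows by substitution.

## VI. Conclusion and Future Work

We determined the cost of a fixed message length for bandits whose rewards may lie anywhere on the real line. The location of the rewards costs only a constant factor. What matters is the number of possible scales of the gaps, compared with the $kB$ bits that one sweep delivers. Three questions remain:

1. What is the cost when $\sigma$ is also unknown?
2. Can the same scheme attain the optimal logarithmic, gap-dependent regret?
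3. What is the analogue for linear bandits with an unbounded intercept?

## Appendix A: Proof of Proposition 1

In this appendix $\mathbb E|\eta|^8\le\sigma^8$. Let $\pi_I$ denote projection onto a closed interval $I$.

We use the following fact about interval search. Starting from $I$, repeatedly split the current interval and keep the part nearest to some value within $\zeta$ of $\mu$. Then every point $\theta$ of the final interval $I'$ satisfies

$$|\theta-\pi_I(\mu)|\le|I'|+\zeta. \tag{2}$$

Indeed, the left endpoint of $I'$ is either that of $I$ or a point of $I$ not exceeding $\mu+\zeta$. In both cases it is at most $\pi_I(\mu)+\zeta$. The right endpoint is handled symmetrically.

**Lemma 1.** *Let $c\in\mathbb R$, $d>0$, let $N\ge1$ be an integer, and put $I=[c-2Nd,c+2Nd]$. There is a procedure $\mathrm{EST}(c,d,N)$ that uses at most $CN$ one-bit messages from an arm with mean $\mu$ and returns $\hat\mu$ such that*

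$$|\hat\mu-\pi_I(\mu)|\le3d/N+\xi,\qquad \xi\ge0,\qquad \mathbb E\xi^4\le C\sigma^4/N^2 .$$

*Proof.* Bisect $I$ a total of $J=\lceil\log(4N^2)\rceil$ times. Decide each step by the majority of $t=2\lceil\sqrt N\rceil+1$ comparisons of fresh rewards with the midpoint. This uses $tJ\le CN$ pulls, and each step follows the median of its $t$ rewards.

Let $\zeta$ be the largest distance of these medians from $\mu$, and let $\theta$ be the final midpoint. By (2), $|\theta-\pi_I(\mu)|\le d/N+\zeta$. For $x\ge2\sigma$,

$$\mathbb P(\zeta>x)\le J\,2^t(\sigma/x)^{4t}\le J\,8^{-t}(2\sigma/x)^{12}.$$

Since $J8^{-t}\le C/N^2$, we get $\mathbb E\zeta^8\le C\sigma^8$ and $\mathbb E(\zeta-2\sigma)_+^4\le C\sigma^4/N^2$.

If $d/N\ge\sigma$, return $\theta$ and take $\xi=(\zeta-2\sigma)_+$.

Otherwise $\mathbb E|\theta-\pi_I(\mu)|^8\le C\sigma^8$. Pull $N$ more times. For each pull, draw $V$ with density $p(v)=\sigma/(2(\sigma+|v|)^2)$, ask whether $r>\theta+V$, and form

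$$Z(r)=\frac{\mathbf 1\{V<r-\theta\}-\mathbf 1\{V<0\}}{p(V)} .$$

Integrating over $V$ gives

$$\mathbb E[Z\mid r,\theta]=r-\theta,\qquad \mathbb E[Z^4\mid r,\theta]\le2(\sigma+|r-\theta|)^7/\sigma^3 .$$

Return $\hat\mu=\pi_I(\theta+\bar Z)$, where $\bar Z$ is the average of the $N$ values.

Let $\tilde\mu$ be the value of $\theta+\bar Z$ when these $N$ rewards are shifted by $\pi_I(\mu)-\mu$. Put $\xi=|\tilde\mu-\pi_I(\mu)|$. Given $\theta$, the difference $\tilde\mu-\pi_I(\mu)$ is an average of $N$ independent centered variables. Their unconditional fourth moments are at most $C\sigma^4$, so $\mathbb E\xi^4\le C\sigma^4/N^2$.

If $\mu\in I$, then $|\hat\mu-\mu|\le\xi$. If $\mu$ lies to the left of $I$, then $\pi_I(\mu)\le\hat\mu\le\pi_I(\tilde\mu)\le\pi_I(\mu)+\xi$, because $Z$ is nondecreasing in $r$. The remaining case is symmetric. ∎

We now define and analyze $\Lambda(W,\sigma)$. Put

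$$A=\sigma\sqrt{n/k},\qquad \epsilon=\sigma^2/A,\qquad d_0=2A+4^{-kB}W .$$

Then $\epsilon\le\sigma\le A$ and $n\epsilon=kA=\sigma\sqrt{kn}$. Since $k\le2^{kB}$, it suffices to prove $R_n\le C(kd_0+\Delta_\Sigma)$. All random variables below are defined as if the scheme continued past round $n$.

**Step 1: a common center.** Choose an arm $i_0$ uniformly at random. Starting from $[0,W]$, do the following $2k$ times: split the current interval into $2^B$ equal parts, pull $i_0$, and keep the part nearest to the reward. Let $c'$ be the final midpoint. Run $\mathrm{EST}(c',d_0,k)$ on arm $i_0$, and let $c$ be the projection of its output onto $[0,W]$. This step uses $Ck$ pulls of $i_0$, so its expected regret is at most $C\Delta_\Sigma$.

By (2), $|c'-\mu_{i_0}|\le4^{-kB}W+\zeta$, where $\zeta$ is the largest of $2k$ absolute noises. The distance from $\mu_{i_0}$ to the interval used by EST is therefore at most $(\zeta-k\sigma)_+\le\zeta^2/(k\sigma)$. This has mean at most $2\sigma$. Lemma 1 gives $\mathbb E|c-\mu_{i_0}|\le Cd_0$. With $\delta=(\mu^*-c)_+$, we obtain

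$$\mathbb E(c-\mu^*)_+\le Cd_0,\qquad \mathbb E\delta\le\Delta_\Sigma/k+Cd_0. \tag{3}$$

**Step 2: a radius for each arm.** For $i=1,\dots,k$, start from $d=\max\{d_0,d_{i-1}/2\}$ and pull arm $i$. The agent sends the least $s\in\{0,\dots,B-1\}$ with $r\le c+2^sd$, or $s=B$ if there is none. Set $d\leftarrow2^sd$, and pull again if $s=B$. Let $d_i$ be the final value of $d$.

Whenever $d$ increases, its new value is less than $2(r-c)\le2W$. Hence $\log(d/d_0)$ stays in $[0,2kB+1]$. It drops by at most $1$ per arm, and each reply $s=B$ raises it by $B$. So there are at most $4k$ such replies and at most $5k$ pulls.

An arm with $\mu_i\le c$ replies $s=B$ with probability at most $\sigma^2/d_0^2\le1/4$, so it is pulled at most $4/3$ times in expectation. Every other arm has gap at most $\delta$. By (3), this step costs at most $C(kd_0+\Delta_\Sigma)$.

Suppose a pull increases the radius from $d$. Then $d<r-c\le\delta+|\eta|$, so the new radius is at most $4\delta+4|\eta|\mathbf 1\{|\eta|>d/2\}$. The pulls of one arm start from distinct radii of the form $2^jd_0$, and $\mathbb E[|\eta|\mathbf 1\{|\eta|>d/2\}]\le2\sigma^2/d$. Therefore

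$$\mathbb Ed_i\le d_0+\tfrac12\mathbb Ed_{i-1}+4\mathbb E\delta+16\sigma^2/d_0 .$$

Summing over $i$ and using (3),

$$\sum_{i=1}^k\mathbb Ed_i\le C(kd_0+\Delta_\Sigma). \tag{4}$$

Fix an optimal arm $*$. Its last pull starts from some $d\le d_*$ and has $r\le c+d_*$. Hence $\mu^*-c-2d_*\le|\eta|-d$ for that pull. Summing $\mathbb E(|\eta|-d)_+\le\sigma^2/d$ over the possible starting radii gives

$$\mathbb E(\mu^*-c-2d_*)_+\le2\sigma^2/d_0\le\epsilon. \tag{5}$$

**Step 3: an index rule.** From now on $N$ ranges over $1,2,4,\dots$. Using fresh pulls of arm $i$ for each $N$, define

$$I_{i,N}=\mathrm{EST}(c,d_i,N)+4d_i/N+\epsilon,$$

and let $\xi_{i,N}$ be the error term from Lemma 1. The scheme first computes every $I_{i,1}$. It then repeatedly picks an arm whose latest index is largest and computes that arm's next index. As in the analysis of MOSS, we first bound the shortfall of the best arm.

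Let $G=\sup_N(\mu^*-I_{*,N})_+$. By Lemma 1 and $d_*\ge A$,

$$G\le(\mu^*-c-2d_*)_++\sum_N(\xi_{*,N}-A/N-\epsilon)_+ .$$

Use (5) and $\mathbb E(\xi-y)_+\le\mathbb E\xi^4/y^3$, and split the sum at $N=A/\epsilon$. This gives

$$\mathbb EG\le\epsilon+C\sigma^4\sum_N\frac N{(A+\epsilon N)^3}\le\epsilon+\frac{C\sigma^4}{\epsilon A^2}\le C\epsilon .$$

The arms with $\Delta_i\le4(G+\epsilon)$ thus contribute at most $Cn\epsilon$ to the expected regret.

Now suppose $\Delta_i>4(G+\epsilon)$. The index $I_{i,2N}$ is computed only if

$$\mu^*-G\le I_{i,N}\le\max\{\mu_i,\ c-2Nd_i\}+7d_i/N+\epsilon+\xi_{i,N}.$$

Put $Y=G+(c-\mu^*)_+$, so that $\mathbb EY\le Cd_0$. There are two cases.

- If the maximum is $\mu_i$, then either $N\le14d_i/\Delta_i$, or $N\ge A/\Delta_i$ and $\xi_{i,N}>\Delta_i/4$.
- Otherwise $2Nd_i\le Y+8d_i+\xi_{i,N}$. Then either $N\le8+Y/d_0$ or $\xi_{i,N}>N\sigma$.

The number of pulls of arm $i$ in this step is therefore at most

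$$C\Big(1+\frac{d_i}{\Delta_i}+\frac Y{d_0}+\sum_{N\ge A/\Delta_i}N\mathbf 1\{\xi_{i,N}>\Delta_i/4\}+\sum_NN\mathbf 1\{\xi_{i,N}>N\sigma\}\Big).$$

By Markov's inequality, the last sum has mean at most $C$. The first sum has mean at most $C\sigma^4/(A\Delta_i^3)$, which is at most $CA/\Delta_i$ because $\Delta_i>\epsilon$. So arm $i$ contributes at most $C(\Delta_i+\mathbb Ed_i+A)$. Summing over $i$ and applying (4) completes the proof. ∎

## Appendix B: Proof of Theorem 1

Assumption 1 implies $\mathbb E\eta^2\le\sigma^2$ and $\mathbb E\eta^8\le768\sigma^8\le(3\sigma)^8$. We use nothing else about the noise.

**Lemma 2.** *Suppose SCALE($T$) uses at most $n$ pulls, and let $w$ be its output.*

1. *For $x\ge w_0$, we have $\mathbb P(w>x)\le2^{kB}(\Delta_{\max}+2\sigma\sqrt n)/x$.*
2. *If $T\ge1+L(m(\Delta_{\max}))$, then $\mathbb P(w\ge\Delta_{\max})\ge0.95$.*

*Proof.* The order of pulls is fixed, so the rewards, the shift $U$ and the hashes are independent. The grids are nested, and $U\bmod w_t$ is uniform for each $t\le M$.

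*Part 1.* Let $\Gamma$ be the diameter of the set of rewards drawn. Then $\mathbb E\Gamma\le\Delta_{\max}+2\sigma\sqrt n$. Let $t$ be the largest level with $w_t\le x$. If $w>x$, then $t<M$ and a disagreement occurred at some level at least $t$. Hence two rewards have different values of $q_t$. This has probability at most $\mathbb E\Gamma/w_t$, and $w_t>2^{-kB}x$.

*Part 2.* By (1), $kBM\ge kBK^{T-1}\ge m(\Delta_{\max})$, so $w_M\ge100\Delta_{\max}$. Consider three events:

- All means have the same value of $q_M$. This fails with probability at most $0.01$.
- Every mean is farther than $10\sigma\sqrt n$ from the cell boundaries of level $0$. This fails with probability at most $20k\sigma\sqrt n/w_0=0.02$.
- Every noise is at most $10\sigma\sqrt n$ in absolute value. This fails with probability at most $0.01$.

Fix $U$ and the rewards so that all three hold. Then each reward lies in the cell of its mean at every level. Let $t^*\le M$ be the first level at which all means share a cell. No disagreement occurs at a level $t\ge t^*$. So $g=t^*-a$ is nonnegative and nonincreasing, and each step has

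$$j^*\le\min\{K-1,\lfloor g/K^u\rfloor\}.$$

Call the step *correct* if equality holds. At a level below $t^*$, two arms occupy different cells, and two fresh hashes separate them with probability $3/4$. Hence each step is correct with conditional probability at least $3/4$.

Let $\gamma$ be the number of base-$K$ digits of $g$, with $\gamma=0$ when $g=0$. Define

$$\Phi=3\gamma+|\gamma-1-u|\ge0 .$$

Initially $\Phi\le4T$. At fixed $u$, each unit drop in $\gamma$ lowers $\Phi$ by at least $2$. Since $u$ moves by at most $1$, no step raises $\Phi$ by more than $1$. While $g>0$, a correct step lowers $\Phi$ by at least $1$:

- If $u>\gamma-1$, then $j^*=0$ and $u$ decreases.
- If $u<\gamma-1$, then $j^*=K-1$ and $u$ increases.
- If $u=\gamma-1$, then the new $g$ is less than $K^u$, so $\gamma$ drops.

Thus $\Phi$ has drift at most $-1/2$ until $g=0$. By optional stopping, the expected time to reach $g=0$ is at most $8T$. It exceeds $800T$ with probability at most $0.01$. Once $g=0$, the output is $w_{t^*}\ge\Delta_{\max}$. ∎

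**Lemma 3.** *Conditionally on the history at its start, attempt $s$ has expected regret at most $C(T_s\Delta_\Sigma+\sigma\sqrt{kn})$. If $T_s\ge1+L(m(\Delta_{\max}))$, it is followed by another attempt with probability at most $1/4$.*

*Proof.* The attempt has at most $CT_s$ sweeps, which cost $CT_s\Delta_\Sigma$. If SCALE($T_s$) needs more than $n$ pulls, the horizon ends in line 1 and both claims hold. Otherwise Lemma 2 applies, and we regard $W$ as defined even if the horizon ends earlier.

The two runs of SCALE are independent. Integrating the square of the tail bound in Lemma 2 gives

$$\mathbb EW\le100\big(w_0+2\cdot2^{kB}(\Delta_{\max}+2\sigma\sqrt n)\big)\le C2^{kB}(\Delta_{\max}+\sigma\sqrt n). \tag{6}$$

Also $W\ge100w_0$. So each reward drawn after line 2 satisfies, conditionally on the past,

$$\mathbb P(|\eta|\ge0.01W)\le\sigma^2/w_0^2\le1/(100n). \tag{7}$$

Call $(W,U)$ *valid* if all means have the same cell and have positions in $[0.01W,0.99W]$. It remains to bound the regret of the pulls outside the sweeps.

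**Valid $(W,U)$.** Here $\varphi(\mu_i)-\varphi(\mu_j)=\mu_i-\mu_j$. For a reward $r$ of arm $i$, the difference $\varphi(r)-\varphi(\mu_i)$ equals $\eta$ when $|\eta|<0.01W$. It is always at most $100|\eta|$ in absolute value. Hence $\varphi(r)$ has eighth central moment at most $(600\sigma)^8$, and

$$|\mathbb E\varphi(r)-\varphi(\mu_i)|\le101\,\mathbb E\big[|\eta|\mathbf 1\{|\eta|\ge w_0\}\big]\le101\sigma^2/w_0\le\sigma/\sqrt n .$$

So Proposition 1 applies to the rewards $\varphi(r)$, whose gaps differ from the true gaps by at most $2\sigma/\sqrt n$.

The scheme $\Lambda$ sees only its own messages. The repeated pulls at most double its regret, and stopping it early only lowers that regret. These pulls therefore cost at most $C(\sigma\sqrt{kn}+\Delta_\Sigma+2^{-kB}W)$. By (6), the expectation of this bound is at most $C(\sigma\sqrt{kn}+\Delta_\Sigma)$.

**Invalid $(W,U)$.** If some mean has position outside $[0.01W,0.99W]$, that arm passes a CHECK only when $|\eta|\ge0.01W$.

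Otherwise, two means lie in different cells $q'\ne q''$, each at distance at least $0.01W$ from the boundaries. Unless one of their two rewards has $|\eta|\ge0.01W$, a CHECK passes only if no published function separates $q'$ from $q''$.

For line 3, this non-separation has probability $2^{-kBT_s}$. By (1), $2^{kBT_s}\ge kBK^{L(b)}\ge b$, so the probability is at most $1/b$.

For line 4 with hashes, it has probability $2^{-b}\le1/n$. For line 4 with digits it is impossible, since

$$0<|q'-q''|\le D/W+1<2^{m(D)}\le2^b .$$

By (7), the first CHECK passes with probability at most $1/b+1/n$, and the second with probability at most $2/n$. The pulls outside the sweeps thus cost at most

$$\Delta_{\max}\big[2b(1/b+1/n)+n\cdot2/n\big]\le6\Delta_{\max}.$$

This proves the first claim.

**Probability of another attempt.** Suppose $T_s\ge1+L(m(\Delta_{\max}))$. By Lemma 2, $W\ge100\Delta_{\max}$ with probability at least $0.9$. Given this, with probability at least $0.93$ over $U$, all means share a cell and have positions in $[0.03W,0.97W]$. By (7), with probability at least $0.99$ all remaining noises up to round $n$ are below $0.01W$ in absolute value. On these events no CHECK fails. The total failure probability is at most $0.18$. ∎

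*Proof of Theorem 1.* Let $s_0$ be the least $s$ with $T_s\ge1+L(m(\Delta_{\max}))$. By Lemma 3, attempt $s_0+j$ starts with probability at most $4^{-j}$. Since $T_s$ doubles with $s$,

$$R_n\le C\big(T_{s_0}\Delta_\Sigma+(s_0+1)\sigma\sqrt{kn}\big).$$

If $s_0\ge1$, then $m(\Delta_{\max})>kB\ge k$. In that case $\Delta_\Sigma\ge(2^k-2)\sigma\sqrt n\ge\sigma\sqrt{kn}$. Hence $s_0\sigma\sqrt{kn}\le T_{s_0}\Delta_\Sigma$ in all cases. Using $T_{s_0}\le T_0+2+2L(m(\Delta_{\max}))$, we get

$$R_n\le C\Big(\sigma\sqrt{kn}+\big[1+L(b)+L(m(\Delta_{\max}))\big]\Delta_\Sigma\Big). \tag{8}$$

For part 1, we have $b\le2m(D)$ and $m(\Delta_{\max})\le m(D)$. The claim follows from (1) and (8).

For part 2, put $y=\log(2+\Delta_{\max}/\sigma)$. Then $m(\Delta_{\max})\le y$ and $b=\lceil\log n\rceil$. If $\Delta_{\max}\ge\sigma n^{1/4}$, then $b\le8y$, so $L(b)\le L(y)+3$. Otherwise, note that $L(b)=0$ unless $k<b$. This gives

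$$L(b)\Delta_\Sigma\le(b\log b)\,\sigma n^{1/4}\le C\sigma\sqrt n .$$

In both cases (8) gives the claim. ∎

## Appendix C: Proof of the Lower Bound (Theorem 2)

**A potential function.** Let $Z$ be uniform on $\{0,1,2\}^\ell$. For a word $v$ of length $|v|\le\ell$, put $P(v)=3^{-|v|}$, and write $v\preceq Z$ if $v$ is a prefix of $Z$. For $f:\{0,1,2\}^\ell\to[0,\infty)$, let $f(v)=\mathbb E[f(Z)\mid v\preceq Z]$. For two such functions define

$$S(f,g)=\mathbb E\max_{v\preceq Z}f(v)g(v),$$

$$H(f,g)=\sum_{|v|<\ell}\frac{P(v)}3\sum_{c=0}^2f(v,c)\big[g(v,c-1)-g(v,c+1)\big].$$

Here $(v,c)$ is $v$ followed by the digit $c$, and digits are taken modulo 3.

**Lemma 4.** *For nonnegative $f$ and $g$, the following hold.*

1. *$|H(f,g)|\le48\,S(f,g)$.*
2. *If $f=\sum_jf_j$ with at most $2^\beta$ nonnegative summands and $\beta\ge1$, then $\sum_jS(f_j,g)\le25\beta\,S(f,g)$. The same holds for splitting $g$.*

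*Proof.* Mark the empty word. Whenever $Q$ is marked, also mark its minimal extensions $v$ with $f(v)>4f(Q)$ or $g(v)>4g(Q)$. Let $\mathcal C(Q)$ be the set of words whose longest marked prefix is $Q$. These sets partition all words, and on $\mathcal C(Q)$ we have $f\le4f(Q)$ and $g\le4g(Q)$.

Given $Q\preceq Z$, the values of $f$ and $g$ along the longer prefixes of $Z$ are nonnegative martingales. By the maximal inequality, each exceeds four times its initial value with probability at most $1/4$. So $\mathbb P(Z\in\mathcal C(Q))\ge P(Q)/2$. These events are disjoint, and therefore

$$F:=\sum_{Q\text{ marked}}P(Q)f(Q)g(Q)\le2S(f,g). \tag{9}$$

*Part 1.* Put $\delta_f(v)^2=\frac13\sum_c(f(v,c)-f(v))^2$, and define $\delta_g$ likewise. The bracket in $H$ sums to zero over $c$. We may thus subtract $f(v)$ from $f(v,c)$, and $g(v)$ from both terms of the bracket. Cauchy–Schwarz gives

$$|H(f,g)|\le2\sum_{|v|<\ell}P(v)\delta_f(v)\delta_g(v).$$

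Start the martingale of $f$ at a marked word $Q$. Stop it when it leaves $\mathcal C(Q)$ or reaches length $\ell$. One step multiplies it by at most $3$, so its final value is at most $12f(Q)$. Its mean is $f(Q)$. By orthogonality of martingale increments,

$$\sum_{v\in\mathcal C(Q),\,|v|<\ell}P(v)\delta_f(v)^2\le12P(Q)f(Q)^2 .$$

The same holds for $g$. Applying Cauchy–Schwarz within each $\mathcal C(Q)$ gives $|H(f,g)|\le24F$. Now use (9).

*Part 2.* On $\mathcal C(Q)$ we have $f_j\le4f(Q)$. By the maximal inequality,

$$\mathbb E\Big[\max_{v\in\mathcal C(Q),\,v\preceq Z}f_j(v)\ \Big|\ Q\preceq Z\Big]\le\int_0^{4f(Q)}\min\Big\{1,\frac{f_j(Q)}\lambda\Big\}d\lambda=f_j(Q)\Big(1+\ln\frac{4f(Q)}{f_j(Q)}\Big),$$

where the right side is zero if $f_j(Q)=0$. A distribution on $2^\beta$ points has entropy at most $\beta\ln2$. So the sum of the right sides over $j$ is at most $f(Q)(1+\ln4+\beta\ln2)$. Multiply by $4g(Q)P(Q)$, sum over $Q$, and use (9):

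$$\sum_jS(f_j,g)\le8(1+\ln4+\beta\ln2)\,S(f,g)\le25\beta\,S(f,g).\qquad∎$$

*Proof of Theorem 2.* Suppose a scheme has $R_n\le\rho R_n^U$ on all Gaussian instances with variance $\sigma^2$ and $\Delta_{\max}\le D$. Write $m=m(D)$. We show that $\rho$ is at least a universal multiple of $\min\{n/k,1+L(m)\}$.

By [2, Thm. 15.2], for $n\ge k-1$ every policy has regret at least $\sigma\sqrt{(k-1)n}/27$ on some Gaussian instance with variance $\sigma^2$ and means in $[0,\sigma]$. Such an instance has $R_n^U\le2\sigma\sqrt{kn}$. Hence $\rho\ge1/77$.

Put $t=\lceil24\rho\rceil$, so that $t\le101\rho$. If $m<8kB$, then $L(m)\le3$ and we are done. If $(k+1)t>n$, then $\rho\ge n/(202k)$ and we are done. So assume $m\ge8kB$ and $(k+1)t\le n$. It suffices to prove $t\ge L(m)/33$.

**Hard instances.** Let $\ell$ be the largest integer with $3^\ell\sigma\sqrt{kn}\le D$. Since $m\ge8k$,

$$3^{\ell+1}>(2^m-2)/\sqrt k\ge2^{7m/8},$$

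and so $\ell\ge m/3$. Read distinct words $X,Y\in\{0,1,2\}^\ell$ as base-3 integers, most significant digit first. Give arm 1 the mean $X\sigma\sqrt{kn}$, and give all other arms the mean $Y\sigma\sqrt{kn}$. The gap $\Delta$ between these means lies in $[\sigma\sqrt{kn},D]$.

Stop the scheme once arm 1 has been pulled $t$ times, or the other arms have been pulled $kt$ times in total. This happens by round $n$. Declare "$X>Y$" in the first case and "$X<Y$" in the second.

If $X<Y$, then $R_n^U\le2\Delta$, so arm 1 is pulled at most $2\rho$ times in expectation. If $X>Y$, then $R_n^U\le k\Delta$, so the other arms are pulled at most $k\rho$ times in expectation. By Markov's inequality, the declaration is wrong with probability at most $1/12$ for every pair $X\ne Y$.

Define two distributions $\mathbb P_+$ and $\mathbb P_-$ on pairs. Choose $J$ uniformly from $\{1,\dots,\ell\}$, a uniform word $v$ of length $J-1$, and a uniform digit $c$. Under $\mathbb P_\pm$, the word $X$ begins with $(v,c)$ and $Y$ begins with $(v,c\pm1)$. All remaining digits are independent and uniform.

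Then $\mathbb P_-(X>Y)=2/3$ and $\mathbb P_+(X>Y)=1/3$. So the probability of declaring "$X>Y$" is larger under $\mathbb P_-$ than under $\mathbb P_+$ by at least $1/6$. Fix a seed for which this remains true.

With the seed fixed, a sequence of messages $\tau$ has probability $f_\tau(X)g_\tau(Y)$. Here $f_\tau$ is the product of the conditional probabilities of the messages from arm 1, and $g_\tau$ is the corresponding product for the other arms. By the definition of $H$,

$$\mathbb P_-(\tau)-\mathbb P_+(\tau)=H(f_\tau,g_\tau)/\ell .$$

Sum over the stopped sequences that declare "$X>Y$" and apply part 1 of Lemma 4. With $\tau$ ranging over all stopped sequences, this gives

$$m\le3\ell\le864\sum_\tau S(f_\tau,g_\tau). \tag{10}$$

We bound the right side in two ways.

**Counting turns.** Divide the interaction into turns. A turn is either one pull of arm 1 or a run of pulls of other arms. A run ends after $k$ pulls, just before a pull of arm 1, or at the stopping time, whichever comes first. There are at most $3t+1\le4t$ turns.

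Each turn splits the current $f$ or the current $g$ into at most $2^{kB}$ nonnegative summands. Since $S(1,1)=1$, part 2 of Lemma 4 gives $\sum_\tau S(f_\tau,g_\tau)\le(25kB)^{4t}$. With (10) and $kB\ge2$,

$$\log m\le10+4t\log(25kB)\le33\,t\log(kB). \tag{11}$$

**Counting the bits of arm 1.** Fix one of the $2^{tB}$ lists of $t$ replies for arm 1. At most $2^{ktB}$ stopped sequences are consistent with this list, and their functions $g_\tau$ sum to $1$ pointwise. Since $f_\tau\le1$, part 2 of Lemma 4 shows that their potentials sum to at most $25ktB$.

Every stopped sequence is consistent with some list. So (10) gives $m\le864\cdot25\,ktB\,2^{tB}$, and hence

$$\log\frac m{kB}\le15+\log t+tB\le17\,tB. \tag{12}$$

Together, (11) and (12) give $\log(m/(kB))\le33\,t\min\{B,\log(kB)\}$. This is the required inequality $t\ge L(m)/33$. ∎
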